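# Dispersion and Confinement of an Externally Actuated Chaplygin Beanie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive wheeled robot can draw energy from a vibrating floor. Buchanan, Dear, Kelly, Travers and Choset found in simulation that a spring-loaded Chaplygin beanie travels along a steady heading when its platform is shaken within a particular frequency band. They asked for a proof, and asserted that at other frequencies the robot stays near its starting point. We study their frictionless model and identify the band as the set on which the robot's dynamic moment of inertia is negative. At any amplitude, band edges excepted, the forward speed can tend to $+\infty$ if and only if the frequency lies in the band. It then grows like $t^{1/3}$ and the heading converges. At small amplitude this happens for *every* initial condition. Outside the band and at small amplitude, the motion from rest is quasi-periodic and bounded *for all time*, for all frequencies in a given compact range except a set of small measure. We also construct vehicles that drift away at an out-of-band frequency, so the unrestricted assertion is false. Dispersion and confinement persist under an open-loop circular motion of the platform, confinement for all but countably many initial headings. Such a platform can therefore sort robots without sensing them.

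## I. Introduction

The Chaplygin beanie is a cart that carries a rotor and rests on a wheel that cannot slip sideways. When the rotor is tied to the cart by a torsional spring, the vehicle has no actuator and can gain energy only from the surface beneath it. Buchanan et al. [1], [2] placed it on a translating platform, shook the platform at right angles to its heading, and swept the frequency $\omega$. Their simulations single out the band

$$
\omega_{nat}=\sqrt{k/B}\;<\;\omega\;<\;\omega_{mod}=\sqrt{k(B+C)/(BC)},\tag{1}
$$

where $k$ is the spring stiffness and $B,C$ are the inertias of rotor and cart. They left three questions open. Does this band produce stable locomotion for all vehicle parameters? Is the robot confined outside it? What causes the slow reversals seen in some trajectories?

Our first objective is to explain the band. The robot's high-speed thrust is proportional to minus its *dynamic* moment of inertia, which is negative precisely on (1). Theorem 1 turns this into a criterion for unbounded forward acceleration at any amplitude, for any number of rotors with distinct natural frequencies, with only the band edges left out. At small amplitude every trajectory accelerates, so the limit cycle anticipated in [1] does not exist there.

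Our second objective is to decide confinement. No conservation law or potential well holds the robot in place, and an arbitrarily small mean velocity would eventually carry it off. Averaging to finite order therefore cannot answer the question. Theorem 2 uses a time-reversal symmetry to prove perpetual confinement of a one-rotor beanie released from rest, for small amplitudes and most out-of-band frequencies. It also identifies the slow oscillator responsible for reversals in this regime. Theorem 3 shows that exceptional frequencies occur for some vehicles.

Section II discusses earlier work and Section III supplies two tools. Section IV derives the reduced dynamics. Sections V and VI treat dispersion and confinement, and Section VII lists what remains open.

## II. Prior Work

Heading control of the internally actuated beanie was studied in [3]. The passive beanie on a driven platform, the band (1), and the use of dispersion as a motion primitive are due to [1], [2], where the evidence for the band is numerical. Moradi and Kelly [4] recently controlled the heading of a passive two-link robot by feedback on the platform's acceleration.

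The closest rigorous result is that of Bizyaev, Borisov, Kozlov and Mamaev [5]. They proved $t^{1/3}$ growth of speed for a Chaplygin sleigh with a *prescribed* periodic rotor momentum and positive initial speed. Artemova and Bizyaev [6] obtained this exponent for a multilink vehicle started near fast straight motion. The reduced system of [5] is two-dimensional, its forward momentum is monotone, and every frequency accelerates it. Here the rotors are free, the forward momentum is not monotone, and the thrust can have either sign. Bounded velocities, invariant curves and strange attractors were found numerically for a sleigh with an oscillating mass in [7]. We know of no earlier proof of either dispersion or confinement for the system of [1].

Negative dynamic inertia is familiar from resonant composites [8]. The persistence of invariant tori in reversible systems is classical [9], [10], and their smooth interpolation is due to Pöschel [11]. Averaging before applying such a theorem follows Arnold [12], and our measure estimate is of Pyartli's type [13]. The two lemmas of the next section are versions of these known tools. We prove them because we need explicit dependence on a small parameter.

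## III. Mathematical Preliminaries

Throughout, $K$ and $c$ are positive constants that may change from line to line. The other notation of this section is local to it.

### A. Reversible Systems

**Definition III.1 (Reversibility).** A vector field $X$ is *reversible* under a linear involution $\mathcal R$ if $X(\mathcal Rw)=-\mathcal RX(w)$.

Changes of variables that commute with $\mathcal R$ preserve reversibility. An orbit that meets the fixed set of $\mathcal R$ at two different times is periodic.

**Lemma 1.** *Let $Y\subset\mathbb R^p$ be compact, and consider*

$$\dot\varphi=\Lambda(y)+f(\varphi,y),\qquad \dot y=g(\varphi,y),\qquad \varphi\in\mathbb T^4 .$$

*Suppose that $\Lambda,f,g$ are real analytic and extend holomorphically to $|\operatorname{Im}\varphi|<\varrho$, $\operatorname{dist}(y,Y)<\varrho$, where $|\Lambda|\le K_0$ and $|f|,|g|\le A^{100}$. Suppose that $f$ is even and $g$ is odd in $\varphi$, and that neither depends on $\varphi_4$.*

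*If $A$ is small in terms of $\varrho,K_0,p$, there are a map $\tilde\Lambda(y)$ and a diffeomorphism $\Phi$ of $\mathbb T^4\times\mathbb R^p$ such that $\tilde\Lambda-\Lambda$ and $\Phi-\mathrm{id}$ are independent of $\varphi_4$ and have $C^4$ norm at most $A^2$. Whenever $y\in Y$ satisfies*

$$|l\cdot\tilde\Lambda(y)|\ge A^2|l|^{-15}\quad\text{for all nonzero } l\in\mathbb Z^3\times\{0\},\tag{2}$$

*the curves $\Phi(\varphi+t\tilde\Lambda(y),y)$ are solutions, and $(\Phi-\mathrm{id})(\cdot,y)$ is holomorphic and bounded by $A^2$ on $|\operatorname{Im}\varphi|<\varrho/2$.*

*Proof.* Put $r_n=A^{5(3/2)^n}$, $N_n=r_n^{-1/32}$, $\varrho_n=\varrho(1+2^{-n})/2$ and $Y_{-1}=Y$. Suppose that after $n$ steps the system has the same form and symmetries on

$$D_n=\{|\operatorname{Im}\varphi|<\varrho_n,\ \operatorname{dist}(y,Y_{n-1})<r_n\},$$

with $|f_n|,|g_n|\le r_n^{20}$ and $|D\Lambda_n|\le K$. Let $Y_n$ consist of the $y\in Y_{n-1}$ with $|l\cdot\Lambda_n(y)|\ge\frac12A^2|l|^{-15}$ for all $l$ as in (2) with $|l|\le N_n$. On the complex $r_n$-neighborhood of $Y_n$ these divisors are at least $\frac12A^2N_n^{-15}-KN_nr_n\ge r_n$.

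Write $[\cdot]$ for Fourier truncation at order $N_n$, and put $\Delta_n=\langle f_n\rangle$, the mean over $\varphi$. Since $g_n$ is odd, the equations

$$\Lambda_n\cdot\partial_\varphi b=[g_n],\qquad \Lambda_n\cdot\partial_\varphi a=[f_n]-\Delta_n+D\Lambda_n\,b$$

have zero-mean trigonometric polynomial solutions, with $b$ even and $a$ odd. On the strip of width $(\varrho_n+\varrho_{n+1})/2$ we have $|a|,|b|\le K8^nr_n^{18}\le r_n^{17}$, and the Fourier tails are at most $r_n^{40}$.

The map $\Phi_n=\mathrm{id}+(a,b)$ sends $D_{n+1}$ into $D_n$ and respects the symmetries. Set $\Lambda_{n+1}=\Lambda_n+\Delta_n$. The new perturbation is $(D\Phi_n)^{-1}$ applied to the vector with components

$$
\begin{gathered}
\big(\Lambda_n(y+b)-\Lambda_n-D\Lambda_nb\big)+\big(f_n\circ\Phi_n-[f_n]\big)-\Delta_n\cdot\partial_\varphi a,\\
\big(g_n\circ\Phi_n-[g_n]\big)-\Delta_n\cdot\partial_\varphi b .
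\end{gathered}
$$

By Cauchy's estimates it is at most $Kr_n^{33}\le r_{n+1}^{20}$, and $|D\Delta_n|\le Kr_n^{19}$. This closes the induction.

On the real domain, multiply $a,b,\Delta_n$ by a cutoff in $y$ that equals one within $r_n/4$ of $Y_n$ and vanishes beyond $r_n/2$. The products have $C^5$ norm at most $Kr_n^{12}$. Hence $\Lambda+\sum\Delta_n$ and $\Phi_0\circ\Phi_1\circ\cdots$ converge in $C^4$ to maps $\tilde\Lambda$ and $\Phi$ with the stated bounds.

If $y\in Y_{n-1}$ satisfies (2), then $|\tilde\Lambda(y)-\Lambda_n(y)|\le Kr_n^{20}$, so $y\in Y_n$. Thus $y$ lies in every $Y_n$ and the cutoffs play no role. The compositions then converge uniformly on $|\operatorname{Im}\varphi|<\varrho/2$, and the transformed vector fields at $y$ tend to $(\tilde\Lambda(y),0)$. ∎

### B. Small Divisors Along a Curve

**Lemma 2.** *Let $g$ be a $C^4$ curve in $\mathbb R^4$, defined on a compact interval, with $\det(g,g',g'',g''')\neq0$. For all nonzero $l\in\mathbb R^4$ and all $\delta>0$, the set where $|l\cdot g|\le\delta|l|$ has measure at most $K\delta^{1/3}$. The same $K$ serves for all curves $C^4$-close to $g$.*

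*Proof.* Take $|l|=1$ and $\delta$ small. The interval splits into boundedly many pieces, on each of which $|l\cdot g^{(j)}|\ge c$ for some fixed $j\le3$. If $j=0$, the set misses that piece. Otherwise suppose it has measure $d>0$ there, and choose $j+1$ of its points at mutual distances at least $d/2j$. Their divided difference gives $c\le K\delta d^{-j}$. ∎

## IV. Chaplygin Beanie on a Platform

### A. Robot Description

The vehicle has mass $m$ and heading $\theta$, and its center of mass is at $z\in\mathbb C$ in the laboratory frame. The wheel is a distance $a>0$ behind the center of mass, and the cart has inertia $C>0$. We allow $n$ balanced rotors, with inertias $B_j>0$, stiffnesses $k_j>0$ and angles $\phi_j$ relative to the cart. The ratios $k_j/B_j$ are assumed distinct. The beanie of [1] is the case $n=1$.

The platform translates, and its position $z_p$ follows one of two laws of amplitude $A>0$:

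$$\text{(B)}\quad z_p=iAe^{i\theta}\sin\omega t,\qquad\qquad\text{(I)}\quad z_p=Ae^{i\omega t}.$$

Law (B) is the body-frame actuation of [1], which requires measuring $\theta$. Law (I) is an open-loop motion in the inertial frame. In both cases $|z_p|\le A$, so confinement in the laboratory and confinement on the platform are equivalent.

### B. Nonholonomic Reduction

Choose units with $m=a=1$. Put $\iota=0$ for (B) and $\iota=1$ for (I), and define

$$\Omega=\dot\theta,\quad \sigma_j=\Omega+\dot\phi_j,\quad \psi=\omega t-\iota\theta,\quad \epsilon=A\omega,\quad I=1+C .$$

Under either law the platform's lateral velocity is $f=\epsilon\cos\psi$. The no-slip constraint therefore gives

$$\dot z=\big(v+i(\Omega+f)\big)e^{i\theta},\tag{3}$$

where $v$ is the forward velocity.

The only external horizontal force is the wheel reaction $i\lambda e^{i\theta}$. The angular momentum $L=C\Omega+\sum B_j\sigma_j$ satisfies $\dot L=-\lambda$. Eliminating $\lambda$ from Newton's equations gives

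$$
\begin{gathered}
\dot v=\Omega(\Omega+f),\qquad I\dot\Omega=\sum k_j\phi_j-v\Omega-\dot f,\\
\dot\phi_j=\sigma_j-\Omega,\qquad B_j\dot\sigma_j=-k_j\phi_j,\qquad\dot\psi=\omega-\iota\Omega .
\end{gathered}\tag{4}
$$

The nonholonomic momenta $J_{LT}$ and $J_{RW}$ of [1] are $v$ and $P=\Omega+f+L$. They obey

$$\dot v=\Omega(P-L),\qquad \dot P=-v\Omega.\tag{5}$$

With $x=(\Omega,\phi_1,\sigma_1,\dots,\phi_n,\sigma_n)$ and $\mathbf e=(1/I,0,\dots,0)$, Eq. (4) gives

$$\dot x=Mx-(v\Omega+\dot f)\mathbf e .$$

The constant matrix $M$ conserves $H(x)=\frac12\big(I\Omega^2+\sum(k_j\phi_j^2+B_j\sigma_j^2)\big)$. The derivative of $H+v^2/2$ is $\Omega(vf-\dot f)$, which is at most quadratic, so solutions exist for all time.

If $\dot x=Mx$ and $\Omega$ vanishes on an interval, the $\phi_j$ are sinusoids of distinct frequencies with $\sum k_j\phi_j=0$, so $x=0$. This has two consequences. First, by variation of constants, on any interval of length $\tau=2\pi/\omega$ every solution of (4) satisfies

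$$\sup|x|\le K\big(\|\Omega\|_{L^2}+\|v\Omega+\dot f\|_{L^1}\big).\tag{6}$$

Second, $\dot x=Mx-\Omega\mathbf e$ is asymptotically stable by LaSalle's principle. There is thus a positive definite quadratic form $Q$ whose derivative along this linear system is $-|x|^2$.

### C. Role of the Dynamic Inertia

**Definition IV.1 (Dynamic Inertia).** For $\omega^2\ne k_j/B_j$, let

$$\mathcal I(\omega)=C+\sum\beta_j,\qquad \beta_j=\frac{B_jk_j}{k_j-B_j\omega^2}.$$

This is the ratio $L/\Omega$ in a steady oscillation of frequency $\omega$. For one rotor, $\mathcal I<0$ is exactly the band (1).

Define two linear functions of $x$,

$$X_1=I\Omega+\sum\beta_j(\sigma_j+i\omega\phi_j),\qquad X_2=\sum\beta_j\big(\phi_j-i\omega B_j\sigma_j/k_j\big).$$

Differentiating along (4) gives the exact identities

$$\dot X_1-i\omega X_1=-\big(v+i\omega(1+\mathcal I)\big)\Omega-\dot f,\qquad \dot X_2-i\omega X_2=L-\mathcal I\Omega.\tag{7}$$

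## V. Platform Actuation and Dispersion

We say that a solution *disperses* if $v(t)\to+\infty$ as $t\to\infty$.

**Theorem 1.** *Let $\mathcal I(\omega)$ be finite and nonzero, and let the platform follow (B) or (I).*

*(a) If $\mathcal I>0$, then at every amplitude there is a $V$ such that all solutions have $\liminf v\le V$. In particular none disperses.*

*(b) If $\mathcal I<0$, then at every amplitude the dispersing initial states form a nonempty open set. Along each dispersing solution $x\to0$, the heading tends to a limit $\theta_\infty$, and in physical units*

$$v\sim(c_*t)^{1/3},\qquad z\sim\tfrac34c_*^{1/3}t^{4/3}e^{i\theta_\infty},\qquad c_*=\frac{3|\mathcal I|A^2\omega^4}{2ma}.$$

*On this open set, $\theta(t)$ depends continuously on the initial state, uniformly in $t\ge0$.*

*(c) If $\mathcal I<0$, there is an $A_0>0$ such that every solution disperses when $0<A\le A_0$. One $A_0$ serves for any compact set of such frequencies.*

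*(d) If $\mathcal I<0$ and the law is (B), there is a $K_*$ independent of $A$ such that every solution reaching $v\ge K_*A^2$ disperses. Every non-dispersing solution has $v$ and $x$ bounded for $t\ge0$.*

The sign of the dynamic inertia thus decides whether the robot can run away along a stable heading. Parts (a) and (b) rest on an analysis at high speed, and parts (c) and (d) on a function that increases from one forcing period to the next.

### A. Stable Trajectories at High Speed

Here constants may depend on $A$. For $v\ge1$, define an approximate forced response $x_*(v,\psi)$ by

$$\Omega_*=\frac{\epsilon\omega\sin\psi}{v},\qquad \sigma_{j*}=\frac{\beta_j}{B_j}\Omega_*,\qquad \phi_{j*}=-\frac{\beta_j\epsilon\omega^2\cos\psi}{k_jv}.$$

Put

$$\tilde x=x-x_*,\qquad \xi=\Omega-\Omega_*,\qquad D=v\xi^2+|\tilde x|^2/v,\qquad T=-\tfrac12\mathcal I\epsilon^2\omega^2 .$$

**Lemma 3.** *There are a constant $V$ and a function $W$ of the state, comparable to $|\tilde x|^2$, such that*

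$$\dot W\le-cD+Kv^{-3}\qquad\text{wherever } v\ge V.\tag{8}$$

*On any interval $[t_0,t]$ where $v\ge V$ and $W\le1$, we have*

$$\big|v(t)-v(t_0)-T\mathcal Y\big|\le K+K\int_{t_0}^tv^{-3},\qquad \mathcal Y=\int_{t_0}^tv^{-2}.\tag{9}$$

*Proof.* For $v\ge1$ we have $\frac12\xi^2-K\le\dot v\le K(\xi^2+1)$. Substitution in (4) gives

$$\dot{\tilde x}=M\tilde x-v\xi\mathbf e+R_1\mathbf e+R_2,$$

$$|R_1|\le K\Big(|\xi|+\frac1v\Big),\qquad |R_2|\le K\Big(\frac{|\xi|}v+\frac{1+\xi^2}{v^2}\Big).$$

Without $R_1$ and $R_2$, the derivative of $H(\tilde x)$ is $-v\xi^2$, and that of $Q(\tilde x)$ is at most $-\frac12|\tilde x|^2+Kv^2\xi^2$. Take $W=H(\tilde x)+\delta Q(\tilde x)/v$ with $\delta$ small and fixed. Then

$$
\dot W\le-cD+K\Big(\xi^2+\frac{|\xi|}{v}+\frac{|\tilde x||\xi|}{v}+\frac{|\tilde x|+|\tilde x|^2}{v^2}\Big)+\frac{\xi^2}{v^2}\big(K|\tilde x|-c|\tilde x|^2\big),
$$

where the final negative term comes from $-\delta Q\dot v/v^2$. The last parenthesis is bounded above. All terms after $-cD$ therefore total at most $KD/v+K\sqrt D\,v^{-3/2}$, which proves (8).

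Now let $W\le1$, so that $x$ and $P$ are bounded and $|\dot v|\le K|x|$. Put $\mathcal E=D+v^{-3}$. Each of $|x|^2/v$, $|\xi||x|$, $|\xi|/v$ and $|x|/v^2$ is $O(\mathcal E)$. By (5) and (7),

$$
\begin{aligned}
\frac d{dt}\sqrt{v^2+P^2}&=-\frac{v\Omega L}{\sqrt{v^2+P^2}}=-\Omega_*L+O(\mathcal E),\\
\Omega_*L&=\mathcal I\Omega_*^2-\epsilon\omega\frac d{dt}\operatorname{Im}\frac{X_2e^{-i\psi}}v+O(\mathcal E),\\
\Omega_*^2&=\frac{\epsilon^2\omega^2}{2v^2}-\frac d{dt}\frac{\epsilon^2\omega\sin2\psi}{4v^2}+O(\mathcal E).
\end{aligned}
$$

Eq. (8) gives $\int\mathcal E\le K+K\int v^{-3}$. Integrating the three relations proves (9). ∎

*Proof of Theorem 1(a), (b).* Eq. (8) implies

$$\dot W\le-(cW-Kv^{-2})/v.\tag{10}$$

Enlarge $V$ so that the right side of (10) is at most $-c/(2v)$ when $W\ge1$, and the right side of (9) is at most $K+|T|\mathcal Y/2$.

Suppose $v\ge V$ for all large $t$. Then $W$ is bounded, so $v=O(t)$ and $\int dt/v=\infty$. By (10), $W<1$ from some time $t_0$ on, and (9) applies. If $\mathcal Y$ were bounded, $v$ would be bounded, contradicting the definition of $\mathcal Y$. Hence $\mathcal Y\to\infty$. For $T<0$ this forces $v\to-\infty$, which is absurd. This proves (a).

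Let $T>0$, and suppose that at time $t_0$ a solution lies in the nonempty open set $\mathcal U=\{v>2V+2K,\ W<1\}$. As long as $v\ge V$, we have $W<1$ and

$$v\ge\underline v:=\tfrac12\big(v(t_0)+T\mathcal Y\big)>V.$$

These inequalities therefore hold forever, and the solution disperses. Conversely, every dispersing solution eventually stays in $\mathcal U$. The dispersing set is thus open and nonempty.

Along such a solution (10) gives $W\to0$, so $x\to0$. Also $\int v^{-3}=o(\mathcal Y)$, so $v\sim T\mathcal Y$. Then $(\mathcal Y^3)^{\boldsymbol\cdot}=3\mathcal Y^2/v^2\to3/T^2$, and $v^3\sim3Tt$.

For the heading, (5) gives

$$\frac d{dt}\Big(\theta+\arctan\frac Pv\Big)=\frac{PL\Omega}{v^2+P^2}=O(\mathcal E/\underline v).$$

By (8), $\mathcal E\le K(K v^{-3}-\dot W)$. Since $\underline v$ increases, $-\dot W/\underline v\le-(W/\underline v)^{\boldsymbol\cdot}$. Therefore

$$\int_{t_0}^\infty\frac{\mathcal E}{\underline v}\,dt\le K\int_0^\infty\frac{d\mathcal Y}{\underline v^2}+\frac K{v(t_0)}\le\frac K{v(t_0)}.$$

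Thus $|\theta(t)-\theta(t_0)|\le K/v(t_0)$ for all $t\ge t_0$, uniformly over $\mathcal U$. Letting $t_0$ grow proves that $\theta$ converges. The same bound, with continuous dependence on $[0,t_0]$, proves the continuity statement. Integrating (3) gives the formula for $z$. ∎

### B. Trajectories from Arbitrary Initial Conditions

Now let $\mathcal I<0$. Constants here are independent of $\epsilon$ and locally uniform in $\omega$. Put $Z=v-i\omega(1-\mathcal I)$, so that $|Z|$ is comparable to $1+|v|$. A subscript $0$ denotes the value at the start of an interval of length $\tau$, and $\Delta$ denotes the increment over it.

**Lemma 4.** *There are a constant $\eta_0>0$ and a function $G$ of the state, with $|G-v|\le K\epsilon^2$, such that*

$$\Delta G\ge\frac{c\,\epsilon^2}{|Z_0|^2}\qquad\text{whenever}\qquad\eta:=\frac{\epsilon^2}{|Z_0|}+\iota\epsilon\le\eta_0.\tag{11}$$

No restriction is placed on $x$, so the cart and rotors may be spinning arbitrarily fast.

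*Proof.* Put $p=\epsilon/Z$, $\zeta=pe^{-i\psi}$ and $S=\operatorname{Re}(\zeta X_1)$. Since $v+i\omega(1+\mathcal I)=Z+2i\omega$ and $\operatorname{Re}(\zeta Z)=f$, Eq. (7) gives

$$\frac d{dt}(v+S)=\Omega^2+2\omega\Omega\operatorname{Im}\zeta-\dot f\operatorname{Re}\zeta+\operatorname{Re}\Big[\zeta X_1\Big(i\iota\Omega-\frac{\dot v}Z\Big)\Big].\tag{12}$$

Let $d^2=\frac2\tau\int\Omega^2$ over the interval. We distinguish two cases using a constant $N\ge1$. We choose $N$ below, and then take $\eta_0$ small in terms of $N$.

*Case $d\le N\epsilon$.* Here $\int|\dot v|\le\tau N\epsilon d\le\tau N^2\eta|Z_0|$, so $|Z-Z_0|\le|Z_0|/2$. By (6), $|X_1|\le K|Z_0|(d+|p_0|)$. Hence

$$|S|\le|\zeta X_1|\le K\epsilon(d+|p_0|)\le K_1N\epsilon^2,\tag{13}$$

with $K_1$ independent of $N$. The last term of (12) thus has integral $O\big(N\eta\,d(d+|p_0|)\big)$.

Let $\psi^\circ=\psi_0+\omega(t-t_0)$ and $\zeta^\circ=p_0e^{-i\psi^\circ}$. Then

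$$|\zeta-\zeta^\circ|\le KN\eta d/|Z_0|,\qquad\|\dot f+\epsilon\omega\sin\psi^\circ\|_{L^1}\le K\eta d .$$

Replacing $\zeta$ by $\zeta^\circ$ and $-\dot f$ by $\epsilon\omega\sin\psi^\circ$ in the other terms of (12) therefore causes an error of the same order. The mean of $\epsilon\omega\sin\psi^\circ\operatorname{Re}\zeta^\circ$ is $\frac12(1-\mathcal I)\omega^2|p_0|^2$. By the Cauchy–Schwarz inequality,

$$\Delta(v+S)\ge\frac\tau2\Big[(d-\omega|p_0|)^2-\mathcal I\omega^2|p_0|^2\Big]-KN\eta\,d(d+|p_0|).$$

The bracket is positive definite in $(d,|p_0|)$ exactly when $\mathcal I<0$. For small $\eta_0$ we obtain $\Delta(v+S)\ge c|p_0|^2$.

*Case $d>N\epsilon$.* Directly from (4),

$$\Delta v\ge\tfrac\tau2d(d-\epsilon).\tag{14}$$

Fix $N$ so that $\frac\tau2N(N-1)\ge2K_1N+1$, and define

$$G=v+\max\big(-K_1N\epsilon^2,\ \min(S,K_1N\epsilon^2)\big).$$

In the first case $G=v+S$ throughout the interval, by (13). In the second case $\Delta G\ge\epsilon^2$. Both give (11). ∎

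*Proof of Theorem 1(c), (d).* Let $G_\nu$ be the value of $G$ at time $\nu\tau$. For small $\epsilon$, the condition in (11) holds at every state, so $G_\nu$ increases. If it were bounded, $v(\nu\tau)$ would be bounded and the increments would be bounded away from zero. Hence $v(\nu\tau)\to\infty$. Since $\dot v\ge-\epsilon^2/4$, the solution disperses. This proves (c).

For $\iota=0$ and any $\epsilon$, Eq. (11) applies whenever $|G_\nu|\ge K_2\epsilon^2$, for a suitable $K_2$. In all cases $G_{\nu+1}-G_\nu\ge-K\epsilon^2$. Thus $G_\nu$ is bounded below, and it tends to infinity if it ever reaches $K_2\epsilon^2$. With $\dot v\ge-\epsilon^2/4$, this gives the threshold in (d) and bounds $v$ on non-dispersing solutions. Inequality (14), which holds for every $d$, then bounds $d$, and (6) bounds $x$. ∎

## VI. Platform Actuation and Confinement

From now on there is one rotor. The robot is *released from rest* if at $t=0$ it is motionless relative to the platform and its spring is relaxed.

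**Theorem 2.** *Release the beanie from rest under (B) or (I). Under (I), assume that $\theta(0)$ avoids a certain countable set, which depends only on the vehicle and does not contain $0$. Let $\mathcal K\subset(0,\infty)$ be a compact interval disjoint from $[\omega_{nat},\omega_{mod}]$, and let $\delta>0$.*

*There are $R,A_1>0$ with the following property. For each $0<A\le A_1$ and all $\omega\in\mathcal K$ outside an $A$-dependent set of measure at most $\delta$, the motion is quasi-periodic and*

$$|z(t)-z(0)|\le R\qquad\text{for all }t.$$

*Moreover, $v/(A\omega)$ stays for all time within $O(A)$ of a periodic function with amplitude of order one, period of order $1/A$, and two sign changes per period.*

The robot therefore advances and retreats forever, in a region whose size is bounded independently of $A$. We first find the slow dynamics, then show that its frequencies vary independently, and finally apply Lemma 1.

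### A. Multi-Scale Dynamics

Rescale time so that the forcing frequency is one and $\epsilon=A$. In terms of the original $k$ and $\omega$, put

$$J=I+B,\qquad\kappa=\frac B{IJ},\qquad\rho^2=\frac{kJ}{BI\omega^2},\qquad\mu=\frac1{1+\mathcal I}=\frac1J-\frac{\kappa}{\rho^2-1}.$$

We use $\rho$ in place of $\omega$ as the parameter. The frequencies below and above the band correspond to $\mu\in(0,1/J)$ and $\mu\in(1/I,1)$, and

$$\rho^2=\frac{\mu-1/I}{\mu-1/J}.\tag{15}$$

Let $b_0(\psi)=(\mu-1/J)(\cos\psi+i\rho\sin\psi)$, and define

$$u=\frac vA,\qquad h=\frac P{AJ},\qquad b=re^{i\alpha}=b_0(\psi)-\frac B{AJ}(\dot\phi+i\rho\phi).$$

Then $\Omega=Aq$ with $q=h+r\cos\alpha-\mu\cos\psi$. Using $\ddot\phi=-\rho^2\phi+(v\Omega+\dot f)/I$, Eqs. (4) and (5) become exactly

$$
\begin{gathered}
\dot u=Aq(q+\cos\psi),\qquad\dot h=-Auq/J,\qquad\dot\theta=Aq,\\
\dot b=i\rho b-Aq\big(\kappa u+i\iota\rho\,b_0(\psi)\big),\qquad\dot\psi=1-\iota Aq .
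\end{gathered}\tag{16}
$$

This system is reversible under the involution $\mathcal R$ that changes the signs of $u,\psi,\alpha,\theta$. With $\psi_0=-\iota\theta(0)$, release from rest means

$$u_0=-\sin\psi_0,\qquad h_0=\frac{\cos\psi_0}J,\qquad b(0)=b_0(\psi_0)\neq0.\tag{17}$$

Assume $\cos\psi_0\ne0$. Averaging (16) over $\psi$ and $\alpha$ gives, in the slow time $At$,

$$u'=h^2+\tfrac12r^2-F,\qquad h'=-\frac{uh}J,\qquad r'=-\frac{\kappa ur}2,\qquad\theta'=h,\tag{18}$$

where $F=\frac12\mu(1-\mu)$ has the sign of $\mathcal I$. Let $s'=u$ with $s(0)=0$. Then $h=h_0e^{-s/J}$, $r=r_0e^{-\kappa s/2}$, and

$$s''=-\frac{dU}{ds},\qquad U(s)=\frac{Jh_0^2}2e^{-2s/J}+\frac{r_0^2}{2\kappa}e^{-\kappa s}+Fs .$$

Outside the band $F>0$, so $U$ is a strictly convex well of Toda type. The signed distance rolled oscillates in this well, which produces the reversals. Let $\mathcal T$ be the period and $\Theta=\int_0^{\mathcal T}h$ the angle turned in one period. The two slow frequencies are

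$$\lambda_1=2\pi/\mathcal T,\qquad\lambda_2=\Theta/\mathcal T.$$

These quantities are analytic in the initial data and parameters, even at the bottom of the well. To see this, write $U-\min U=\chi^2/2$ with $s=\mathsf s(\chi)$ analytic. At energy $E$ above the minimum, $\mathcal T=\int_0^{2\pi}\mathsf s'(\sqrt{2E}\sin\beta)\,d\beta$, and $\Theta$ is the same integral weighted by $h$. Both are even analytic functions of $\sqrt E$.

### B. Frequency Analysis

**Lemma 5.** *Take the initial data (17). For $\psi_0=0$, and for all but countably many other $\psi_0$, the curve $g(\rho)=(1,\rho,\lambda_1,\lambda_2)$ has $\det(g,g',g'',g''')\ne0$ except at isolated points of the two out-of-band intervals.*

*Proof.* The determinant is analytic in $(\rho,\psi_0)$ for $|\psi_0|<\pi/2$. Adding $\pi$ to $\psi_0$ only changes the sign of $\lambda_2$. It therefore suffices to take $\psi_0=0$ and show that the four analytic components of $g$ are linearly independent on each interval.

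In this case $u_0=0$, $h_0=1/J$ and $r_0^2=(\mu-1/J)^2$. These data define $\lambda_1$ and $\lambda_2$ analytically on all of $0<\mu<1$. Suppose that

$$c_0+c_1\rho+c_2\lambda_1+c_3\lambda_2=0$$

on one of the two intervals. By (15), $\rho$ does not extend analytically through $\mu=1/J$ or $\mu=1/I$. Hence $c_1=0$, and the relation holds on all of $(0,1)$.

Let $\mu\to0$. The limiting solution of (18) has $u'>0$ forever, so $\lambda_1\to0$. Averaging $u'$ over a period gives $\lambda_2^2\le F\to0$. Hence $c_0=0$ and $2\pi c_2+c_3\Theta=0$. It remains to show that $\Theta$ is not constant.

For small $\mu$, the variable $s$ oscillates between $0$ and the positive zero $s_+\ge c/\mu$ of

$$E_\mu(s)=\frac{1-e^{-2s/J}}J+\frac{(\mu-1/J)^2}\kappa(1-e^{-\kappa s})-\mu(1-\mu)s .$$

Since $u^2=E_\mu(s)$,

$$\Theta(\mu)=\frac2J\int_0^{s_+}\frac{e^{-s/J}}{\sqrt{E_\mu(s)}}\,ds.\tag{19}$$

Let $\Theta(0)$ be this integral with $\mu=0$ and $s_+=\infty$. Concavity gives $E_\mu(s)\ge c\min(s,1-s/s_+)$. The part of (19) over $[s_+/2,s_+]$ is therefore exponentially small, and dominated convergence on the rest gives $\Theta(\mu)\to\Theta(0)$.

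On the other hand, $E_\mu\le E_0-\mu s/2$ for small $\mu$. The integrand in (19) thus exceeds its limit on $(0,s_+)$, and does so by at least $c\mu$ on $[1,2]$. Hence

$$\Theta(\mu)\ge\Theta(0)+c\mu-Ke^{-c/\mu}>\Theta(0),$$

and $\Theta$ is not constant. ∎

### C. Confinement for All Time

*Proof of Theorem 2.* Let $\psi_0$ be as in Lemma 5. Under (B) this is automatic, since $\psi_0=0$.

*Step 1: Averaging.* In the variables $w=(\psi,\alpha,\theta,u,h,r)$, the right side of (16) is a trigonometric polynomial in $(\psi,\alpha)$. It is independent of $\theta$ and analytic for $r>0$. We average it one hundred times. At stage $j$, if $\mathsf F_j$ is the coefficient of $A^j$, we substitute $w\mapsto w+A^j\mathsf U_j(w)$, where $\mathsf U_j$ is the zero-mean trigonometric polynomial solving

$$(\partial_\psi+\rho\,\partial_\alpha)\mathsf U_j=\mathsf F_j-\langle\mathsf F_j\rangle$$

harmonic by harmonic. Only finitely many harmonics occur, so this is possible for all but finitely many rational $\rho$. Each substitution commutes with $\mathcal R$ and with translations of $\theta$.

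Discard small neighborhoods of these rational values and of the zeros in Lemma 5. Do the same for the values at which (17) is an equilibrium of the $(u,h,r)$ equations in (18). There are at most two of these, since they solve a quadratic equation in $\mu$. At a cost of $\delta/2$ in measure, we are left with finitely many compact intervals. We work on one of them.

*Step 2: Angle variables.* Omit for the moment the remainder $O(A^{101})$. The averaged equations for $(u,h,r)$ are then closed and reversible, and in slow time they are an analytic $O(A)$ perturbation of (18).

The orbit of (18) through (17) crosses $u=0$ with $u'>0$ at a single point $(h_*,r_*)$. Put $y_*(\rho)=(h_*,r_*,\rho)$. For $y$ in a small compact neighborhood $Y$ of this curve, the perturbed orbit starting from $u=0$ with $(h,r,\rho)=y$ returns transversally to $u=0$. By reversibility it is periodic, and its period is analytic in $(y,A)$.

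Let $\varphi_3$ be the uniformly increasing phase along this orbit, measured from its starting point. Subtract from $\psi,\alpha,\theta$ the odd periodic primitives of the oscillating parts of their rates. This gives uniformly rotating angles $\varphi_1,\varphi_2,\varphi_4$. The coordinates $(\varphi,y)$ are analytic up to and including $A=0$, and $\mathcal R$ becomes $\varphi\mapsto-\varphi$.

Restoring the remainder, we obtain a system that satisfies Lemma 1 on a complex domain independent of $A$. Its frequency map is

$$\Lambda=\operatorname{diag}(1,1,A,A)\big((1,\rho,\lambda_1,\lambda_2)+O(A)\big).$$

*Step 3: The torus through the rest state.* Write the rest state as $\Phi(\varphi^0,y_A(\rho))$. Then $y_A=y_*+O(A)$ in $C^4$, and so

$$\tilde\Lambda(y_A(\rho))=\operatorname{diag}(1,1,A,A)\,g_A(\rho),\qquad g_A\to g\ \text{ in }C^4 .$$

For nonzero $l\in\mathbb Z^4$, the vector $(l_1,l_2,Al_3,Al_4)$ has length at least $A$. Applying Lemma 2 to these vectors shows that

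$$|l\cdot\tilde\Lambda(y_A(\rho))|\ge\gamma A|l|^{-15}\qquad\text{for all nonzero }l\in\mathbb Z^4\tag{20}$$

outside a set of measure at most $K\gamma^{1/3}\sum|l|^{-5}$. Fix $\gamma$, independently of $A$, so that the frequencies lost in this way have total measure at most $\delta/2$. For $A\le\gamma$, Eq. (20) implies (2). The exact solution is then $\Phi(\varphi^0+t\tilde\Lambda,y_A)$ for all $t$. Its $u$ component is within $O(A)$ of the periodic solution of (18) at phase $\varphi_3^0+t\tilde\Lambda_3$, which proves the statement about $v$.

*Step 4: Reconstruction.* All changes of variables commute with translations of $\theta$. Eq. (3) therefore takes the form

$$\dot z=Ae^{i\varphi_4}\Gamma(\varphi_1,\varphi_2,\varphi_3),\qquad\varphi=\varphi^0+t\tilde\Lambda,\tag{21}$$

where $\Gamma$ is holomorphic and uniformly bounded on a fixed strip. Every Fourier mode of (21) has $l_4=1$, so there is no constant term. Termwise integration and (20) show that $z$ is quasi-periodic and that

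$$|z(t)-z(0)|\le K\gamma^{-1}\sum_l|l|^{15}e^{-c|l|}=:R.\qquad∎$$

### D. Drift at Exceptional Frequencies

**Theorem 3.** *There are arbitrarily small amplitudes $A$, and for each a beanie with $B=C$ and a frequency $\omega<\omega_{nat}$, such that the motion from rest under (B) satisfies $z(t)=\bar v\,t+O(1)$ for some nonzero $\bar v\in\mathbb C$.*

These robots turn exactly once per slow cycle, so their displacements accumulate. The confinement asserted in [1] thus cannot hold for all vehicles and all out-of-band frequencies.

*Proof.* Take $B=C=(J-1)/2$, and consider first the limit $\rho\to\infty$. There $\mu=1/J$, $r_0=0$ and $u'(0)=(3-J)/(2J^2)$. At $J=3$ the orbit sits at the bottom of the well, and linearization gives $\Theta=2\pi\sqrt{3/2}$. As $J\to1$, Eq. (19) and the same concavity bound give

$$\Theta\to2\int_0^\infty\frac{e^{-s}\,ds}{\sqrt{1-e^{-2s}}}=\pi .$$

Choose $1<J_0<J_1<3$ with $\Theta<2\pi$ at $J_0$ and $\Theta>2\pi$ at $J_1$. These inequalities persist on a short interval of $\rho$ about a large quadratic irrational $\rho_*$. We may assume that this interval avoids the rational values of Step 1, and that $u'(0)>0$ and $\omega<\omega_{nat}$ on it for all $J\in[J_0,J_1]$.

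Write $A=\nu\bar A$. Let $\nu$ range over a fixed positive interval such that $\nu\lambda_1<1/2$ at its lower end and $\nu\lambda_1>3$ at its upper end. Repeat Steps 1 and 2 with $J$ and $\nu$ appended to $y$, and apply Lemma 1 with small parameter $\bar A$. The vector $\tilde\Lambda$ assigned to the rest state is continuous in $(\rho,\nu,J)$. Uniformly as $\bar A\to0$,

$$\Big(\frac{\tilde\Lambda_2}{\tilde\Lambda_1},\ \frac{\tilde\Lambda_3}{\bar A\tilde\Lambda_1},\ \frac{\tilde\Lambda_4}{\tilde\Lambda_3}\Big)\to\Big(\rho,\ \nu\lambda_1,\ \frac\Theta{2\pi}\Big).\tag{22}$$

Choose $\lambda_*\in[1,2]$ such that

$$|l\cdot(1,\rho_*,\bar A\lambda_*)|\ge2\bar A^2|l|^{-15}\qquad\text{for all nonzero } l\in\mathbb Z^3.$$

For small $\bar A$, the conditions with $l_3=0$ hold because $\rho_*$ is a quadratic irrational. The others exclude a set of $\lambda_*$ of measure $O(\bar A)$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if each component has opposite signs on the corresponding pair of faces. It provides $(\rho,\nu,J)$ at which the left side of (22) equals $(\rho_*,\lambda_*,1)$.

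At these parameters (2) holds with $\bar A$, so (21) is valid, but now $\varphi_4-\varphi_3$ is constant. Termwise integration gives $z=\bar vt+O(1)$, where $|\bar v|/A$ is the modulus of the mean of $e^{i\varphi_3}\Gamma$ over $\mathbb T^3$.

Let $\bar A\to0$ along a sequence for which the parameters converge. Their limit has $\Theta=2\pi$. Take $\theta(0)=0$ in (18). The mean then tends to

$$\frac1{\mathcal T}\int_0^{\mathcal T}(u+ih)e^{i\theta}=\frac{2i}{\mathcal T}\int_0^{\mathcal T/2}u\sin\theta .$$

Here we used $ihe^{i\theta}=(e^{i\theta})'$, and the fact that reflection about $\mathcal T/2$ sends $(u,\theta)$ to $(-u,2\pi-\theta)$. On $(0,\mathcal T/2)$ we have $u>0$ and $0<\theta<\pi$, so the integral is positive. Hence $\bar v\ne0$ far enough along the sequence. ∎

### E. Manipulation

Law (B) follows the heading of one robot and gives no guarantee for the others, a limitation noted in [1]. Law (I) acts on all robots at once.

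**Corollary.** *Release finitely many one-rotor beanies from rest on a platform following (I), with headings as in Theorem 2, and ignore collisions. Given a compact interval of positive frequencies and $\delta>0$, there are $R,A_2>0$ with the following property. For each $0<A\le A_2$ and all $\omega$ in the interval outside a set of measure at most $\delta$, every robot whose band contains $\omega$ disperses along a limiting heading. Every other robot stays within $R$ of its starting point forever.*

*Proof.* The platform's motion is prescribed, so the robots evolve independently. Discard small neighborhoods of the finitely many band edges, and apply Theorem 1(b), (c) or Theorem 2 to each robot on each remaining interval. ∎

## VII. Conclusions and Future Work

The band found in [1] is the range of negative dynamic inertia. Under weak forcing, every trajectory inside it accelerates along a stable heading. Outside it, and for most frequencies, the motion from rest is a perpetual bounded oscillation whose reversals are governed by the convex well $U$. A resonance between turning and reversing can break this confinement.

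Several questions remain. Our amplitude thresholds are not explicit. For the amplitude $A=a$ simulated in [1], we establish Theorem 1(a), (b) and (d), but not the fate of the robot released from rest. We have not treated the band edges or described the motion at general exceptional frequencies. Rolling resistance should cap the speed and destroys the time-reversal symmetry, so it would be useful to know how much of the sorting effect survives it.
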